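\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\Perp}{\mathit{Perp}}
\newcommand{\KL}[2]{\mathrm{KL}(#1|#2)}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sep}{sep}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{Uniqueness of the t-SNE minimizer and convergence of the t-SNE iteration for sampled point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

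\begin{document}
\maketitle

\begin{abstract}
We prove that the optimal t-SNE embedding of an independent sample is almost surely unique. The result holds for every perplexity, every output dimension, and every sampling distribution that does not produce tied distances. Up to isometry, the Kullback-Leibler (KL) divergence has finitely many critical points, all of them are nondegenerate, and no two have the same value. The affinities of sampled data form a null set among all affinities, so Sard's theorem alone does not give this. We show instead, using Ax's transcendence theorem, that they satisfy no unexpected algebraic or logarithmic relation. For planar embeddings of manifold data with perplexity at least $C(\log n)^2$, we also prove that the discrete iteration with momentum is bounded for every learning rate, and that it converges geometrically when the learning rate is small.
\end{abstract}

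\section{Introduction}

A dimension reduction method is usually specified by an optimization problem. For spectral methods the solution is a list of eigenvectors, and it is well understood when that solution is unique and how quickly it can be computed. The t-distributed stochastic neighbor embedding (t-SNE) \cite{vdMH} minimizes a non-convex Kullback-Leibler (KL) divergence by gradient descent with momentum. For this method the corresponding questions are much harder.

The theory of t-SNE has developed in several directions. Recovery of clusters during early exaggeration is studied in \cite{LS,AHK,CM}, and failures of the method in \cite{BSV,LM}. Large data limits are treated in \cite{AF} for perplexity proportional to the sample size $n$, and in \cite{MP,CHMP} for smaller perplexity. The limiting problems can be very degenerate. In dimension one, the energy of \cite{CHMP} has one smooth minimizer and infinitely many relaxed ones. For symmetric densities, Haridas and Murray \cite{HM} construct infinite families of critical points, subject to two conjectures. For finite $n$, Jeong and Wu \cite{JW} proved that the planar gradient flow is bounded and that a minimizer exists, when the data lie on a manifold and the perplexity is proportional to $n$. Weinkove \cite{Wei} showed that for other affinities the flow can diverge, or converge only at a polynomial rate, and asked what the rate of convergence is in general.

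Our starting point is the question with which \cite{JW} ends: \textit{do the data determine the optimal t-SNE embedding up to an isometry?} We know of no earlier uniqueness theorem for sampled data at finite $n$. Symmetric data sets can have several minimizers (Remark \ref{rmk: examples}), so the most one can ask for is an almost sure statement. We prove one, and it covers all critical points.

\begin{Thm}[Main theorem 1, rough statement]
Sample the data independently from a distribution that does not produce tied distances, and fix any perplexity and any output dimension. Almost surely, the KL-divergence has finitely many critical points up to isometry. They are nondegenerate and their values are distinct. In particular, there is at most one global minimizer up to isometry. If there is none, all minimizing sequences expand toward the same shape.
\end{Thm}

A second problem left in \cite{JW} is to replace the gradient flow by the discrete iteration. We treat the iteration with its momentum term.

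\begin{Thm}[Main theorem 2, rough statement]
For planar embeddings of manifold data with perplexity at least $C(\log n)^2$, the following hold with high probability. There is exactly one minimizer up to isometry. The iterates are bounded for every learning rate, momentum and initialization. For small learning rates they converge geometrically, and from almost every initialization the limit is a local minimizer.
\end{Thm}

We explain the main difficulty. If the input affinities $P=(p_{ij})$ could be perturbed freely, finiteness and nondegeneracy would follow from Sard's theorem, as in the theory of the maximum likelihood degree \cite{CHKS}. Uniqueness would follow by differentiating the optimal value, a method recently applied to Gaussian mixtures in \cite{Wang}. However, $P$ has about $n^2/2$ entries, while $n$ points on an $m$-dimensional manifold have $mn$ degrees of freedom. The affinities that occur form a null set, which might lie entirely inside the exceptional set. Moreover, they depend on bandwidths defined by a transcendental equation.

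We show that the sampled $P$ is nevertheless generic in an arithmetic sense. Almost surely its entries satisfy no polynomial relation over $\Q$ beyond $\sum p_{ij}=1$, and $\sum p_{ij}\log r_{ij}\neq0$ for all positive numbers $r_{ij}$ that are algebraic over $\Q(P)$ and not all $1$. The first property makes the critical points nondegenerate, with algebraic mutual distances. The second separates their values. The tool is Ax's theorem \cite{Ax}, which we adapt to non-algebraic supports by using the product structure of an independent sample. For the second theorem, we combine the scaling inequality of \cite{JW} with a convex set that confines the iterates even when the KL-divergence increases.

Section \ref{sec: alg} recalls the algorithm, and Section \ref{sec: cond} gives our assumptions. Section \ref{sec: perp} proves that the affinities are generic. Sections \ref{sec: crit} and \ref{sec: gd} lead to the precise statements and proofs of the two main theorems.

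We write $[n]=\{1,\dots,n\}$, and $\one$ for a vector of ones. The sum $\sum_{i\neq j}$ runs over ordered pairs. Data points are $x_i\in\R^d$ and embedded points are $y_i\in\R^k$. A configuration $Y$ is the $n\times k$ matrix with rows $y_i$, and $\|Y\|^2=\sum_i\|y_i\|^2$. It is \emph{centered} if $\sum_i y_i=0$.

\section{t-SNE algorithm}\label{sec: alg}

Put $\delta_{ij}=\|x_i-x_j\|^2$. Let $\Omega\subset(\R^d)^n$ be the open set on which $\delta_{ij}\neq\delta_{il}$ for all distinct $i,j,l$. Fix a perplexity $\Perp\in(1,n-1)$.

\begin{Def}
The conditional and the symmetrized affinities of the data are
\begin{equation}\label{eqn: p}
p_{j|i}=\frac{\exp(-s_i\delta_{ij})}{\sum_{l|l\neq i}\exp(-s_i\delta_{il})},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n}\qquad(i\neq j),
\end{equation}
where $s_i=1/(2\sigma_i^2)>0$ is chosen so that $-\sum_{j|j\neq i}p_{j|i}\log p_{j|i}=\log\Perp$.
\end{Def}

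We call $P_i=(p_{j|i})_{j\neq i}$ the \emph{$i$-th row}. On $\Omega$, its entropy decreases from $\log(n-1)$ to $0$ as $s_i$ runs over $(0,\infty)$, with derivative $-s_i\mathrm{Var}_{P_i}(\delta_{i\cdot})<0$; see \cite[Section 4]{JW}. Hence $s_i$ is unique and is a real analytic function of the data and of $\Perp$. The row is unchanged if all the $\delta_{ij}$, $j\ne i$, are replaced by $\lambda\delta_{ij}+\kappa$ with $\lambda>0$. This invariance is also used in \cite{BSV}.

Let $\Delta$ be the affine space of real symmetric arrays $(p_{ij})_{i\neq j}$ with sum $1$, and let $\Delta_+$ be the subset with positive entries. Then $P=(p_{ij})\in\Delta_+$. A configuration $Y$ defines $Q(Y)=(q_{ij})\in\Delta_+$ and a cost by
\[
w_{ij}=\frac1{1+\|y_i-y_j\|^2},\qquad Z=\sum_{i\neq j}w_{ij},\qquad q_{ij}=\frac{w_{ij}}Z,
\]
\[
\cost(Y)=\KL{P}{Q(Y)}=\sum_{i\neq j}p_{ij}\log\frac{p_{ij}}{q_{ij}}.
\]
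The gradient is
\begin{equation}\label{eqn: grad}
\nabla_{y_i}\cost=4\sum_{j|j\neq i}(p_{ij}-q_{ij})w_{ij}(y_i-y_j).
\end{equation}
Given a learning rate $\eta>0$, a momentum $\alpha\in[0,1)$ and initial configurations $Y^{-1},Y^0$, a \emph{run} of t-SNE is the sequence
\begin{equation}\label{eqn: iteration}
Y^{t+1}=Y^t-\eta\nabla\cost(Y^t)+\alpha(Y^t-Y^{t-1}),\qquad t\geq0.
\end{equation}

The cost is invariant under isometries of $\R^k$. We call a critical point $Y$ \emph{nondegenerate} if the kernel of $\nabla^2\cost(Y)$ is exactly the tangent space to the isometry class of $Y$. This space consists of the vectors $(\Theta y_i+b)_{i\in[n]}$ with $\Theta$ skew-symmetric and $b\in\R^k$.

\section{Conditions for analysis}\label{sec: cond}

The points $x_1,\dots,x_n$ are independent with law $\mu$, a Borel probability measure on $\R^d$. Throughout, $n\geq\max\{6,k+2\}$. The first main theorem needs only the absence of ties:
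\begin{equation}\tag{NT}\label{NT}
\mathbb P\big(\|x_1-x_2\|=\|x_1-x_3\|\big)=0.
\end{equation}
Equivalently, the sample lies in $\Omega$ almost surely. This property is also used in \cite[Section 4]{JW}.

Condition \eqref{NT} holds if $\mu$ has a density on $\R^d$, or on a connected real analytic submanifold of positive dimension, since a nonconstant analytic function has null level sets. For a density on a $C^2$ submanifold $\M$, it can fail only if both $x-x'$ and $T_x\M$ are orthogonal to $T_{x'}\M$ for a set of pairs $(x,x')$ of positive measure. To see this, use twice that the differential of a $C^1$ function vanishes almost everywhere on each level set. Remark \ref{rmk: examples} shows that \eqref{NT} cannot be omitted.

For the second main theorem we also assume that $\mu$ is doubling:
\begin{equation}\tag{D}\label{D}
\mu(B_{2r}(x))\leq C_\mu\,\mu(B_r(x))\qquad\text{for all }x\in\mathrm{spt}(\mu),\ r>0,
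\end{equation}
where $B_r(x)$ is the closed ball in $\R^d$. This includes the setting of \cite{JW}, namely a density bounded above and below on a compact $C^2$ manifold with empty or Lipschitz boundary.

Although $\mu$ has no regularity, almost sure statements about analytic functions of the sample can be tested on analytic arcs.

\begin{Def}
Let $I$ be an open interval. Real analytic arcs $\gamma_1,\dots,\gamma_n:I\to\R^d$ are \emph{admissible} if $\prod_i\gamma_i(I)\subset\Omega$ and the functions $\delta_{ab}(\tau)=\|\gamma_a(\tau_a)-\gamma_b(\tau_b)\|^2$ satisfy $\partial_b\delta_{ab}\neq0$ everywhere on $I^n$ for all $a\neq b$. Here $\partial_b=\partial/\partial\tau_b$.
\end{Def}

\begin{Lem}\label{lem: arcs}
Assume \eqref{NT}. Let $F$ be real analytic on an open set $V\subset\Omega$, and suppose $\mu^{\otimes n}(\{F=0\})>0$. Then there are admissible arcs such that $\prod_i\gamma_i(I)\subset V$ and $F$ vanishes on this product.
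\end{Lem}

\begin{proof}
An \emph{$m$-patch} is the image of an open ball of $\R^m$ under an analytic embedding into $\R^d$. A $0$-patch is a point. For $m=0,\dots,d$ in turn, choose a countable union $E_m$ of $m$-patches that maximizes the measure of $E_m\setminus\bigcup_{l<m}E_l$. The maximum is attained by the union of a maximizing sequence, and we take $E_d=\R^d$. By maximality at the earlier steps, the restriction of $\mu$ to $E_m\setminus\bigcup_{l<m}E_l$ vanishes on all patches of dimension less than $m$. Thus $\mu$ is a countable sum of measures $\nu$, each carried by one patch and vanishing on all patches of smaller dimension.

We regard each $\nu$ as a measure on its parameter ball. Every zero of a nonzero analytic function on a ball is a regular zero of that function or of one of its partial derivatives. So the zero set is covered by countably many patches of smaller dimension and is $\nu$-null. By Fubini's theorem and induction, the zero set of a nonzero analytic function on a product of balls is null for every product $\nu_1\otimes\dots\otimes\nu_n$.

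Now cover the part of $V$ in each product of patches by countably many products of balls. Since $\{F=0\}$ has positive measure, we find measures $\nu_i$ with parametrizations $\phi_i$, and balls $B_i$ with $\nu_i(B_i)>0$, such that $\prod_i\phi_i(B_i)\subset V$ and $F$ vanishes identically on this product.

If $\delta_{ab}$ were independent of the $b$-th parameter on $B_a\times B_b$, every triple in $\phi_a(B_a)\times\phi_b(B_b)^2$ would be a tie, contrary to \eqref{NT}. Hence for almost every base point $(z_i)\in\prod_i B_i$ and almost all directions $(v_i)$, the derivative of $\delta_{ab}$ in the direction $v_b$ is nonzero for all $a\neq b$. Take $\gamma_i(\tau)=\phi_i(z_i+\tau v_i)$ on a short interval.
\end{proof}

\section{Perplexity and algebraic independence}\label{sec: perp}

Fix admissible arcs. Until Section \ref{sec: generic}, all affinities are regarded as functions of $\tau\in I^n$, and we work in the fraction field of the ring of real analytic functions on $I^n$. Let $K$ be the subfield generated by the analytic functions of a single variable $\tau_i$, $i\in[n]$. Let $\A$ be the space of analytic functions of the form $\sum_i g_i(\tau_i)$. Then $\delta_{ab}\in K$, and $g,e^g\in K$ for every $g\in\A$.

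We will use the following elementary fact. If a nonzero analytic function on a connected open set is algebraic over the rational functions, then its zeros are zeros of a nonzero polynomial. Indeed, take the constant term of its minimal equation after clearing denominators.

\subsection{Ax's theorem on a product of arcs}

Ax's theorem \cite[Theorem 3]{Ax}, applied to the partial derivatives, gives the following. \emph{If $f_1,\dots,f_r$, $r\ge1$, are real analytic on a connected open subset of a Euclidean space and are $\Q$-linearly independent modulo constants, then}
\[
\trdeg_\R\R(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\geq r+1.
\]
Our arcs may be transcendental, so we need a version over $K$. We obtain it by copying the variables in such a way that the functions of one variable become negligible in the count.

\begin{Lem}\label{lem: Ax}
If analytic functions $f_1,\dots,f_r$ on $I^n$ are $\Q$-linearly independent modulo $\A$, then $\trdeg_KK(f_1,\dots,f_r,e^{f_1},\dots,e^{f_r})\geq r$.
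\end{Lem}

\begin{proof}
Suppose the transcendence degree is at most $r-1$. Then the same holds over a subfield $\R(g_1,\dots,g_D)$, where each $g_l$ is a function of one variable. Choose a prime $\ell>\max\{n,D\}$ and introduce variables $\tau_{i,z}\in I$ for $i\in[n]$ and $z\in\mathbb Z/\ell\mathbb Z$. For $\xi,\zeta\in\mathbb Z/\ell\mathbb Z$, let $\pi_{\xi\zeta}:I^{n\ell}\to I^n$ be the projection onto $(\tau_{i,\xi+i\zeta})_{i\in[n]}$. Two different projections share at most one variable.

We claim that the $r\ell^2$ functions $f_j\circ\pi_{\xi\zeta}$ are $\Q$-linearly independent modulo constants. Suppose $\sum_{\xi,\zeta}f^{\xi\zeta}\circ\pi_{\xi\zeta}$ is constant, where each $f^{\xi\zeta}$ is a rational combination of the $f_j$. Differentiating in two distinct variables of $\pi_{\xi\zeta}$ removes all other terms. Thus $\partial_i\partial_jf^{\xi\zeta}=0$ for $i\neq j$, that is, $f^{\xi\zeta}\in\A$. So every combination is trivial, and the claim follows.

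By Ax's theorem, these functions and their exponentials have transcendence degree greater than $r\ell^2$ over $\R$. On the other hand, there are at most $D\ell$ distinct functions $g_l\circ\pi_{\xi\zeta}$, and over them each pair $(\xi,\zeta)$ contributes at most $r-1$. Therefore $r\ell^2<D\ell+(r-1)\ell^2$, which contradicts $\ell>D$.
\end{proof}

\subsection{Relations among the affinities $p_{j|i}$}

Write $\delta_a=(\delta_{ab})_{b\neq a}$ and $m_a=\sum_{b|b\neq a}p_{b|a}\delta_{ab}$. The perplexity equation says that the logarithm of the denominator in \eqref{eqn: p} is $\log\Perp-s_am_a$. Hence
\begin{equation}\label{eqn: u}
u_{ab}:=\log(\Perp\cdot p_{b|a})=s_a(m_a-\delta_{ab}).
\end{equation}
Thus the field $K(s_a,P_a)$ contains the $n-1$ functions $u_{ab}$ together with their exponentials.

\begin{Lem}\label{lem: one row}
For each $a$, no nontrivial real linear combination of the $u_{ab}$, $b\neq a$, belongs to $\A$.
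\end{Lem}

\begin{proof}
Suppose $f=\sum_bc_bu_{ab}\in\A$, and fix $\tau_a$. By admissibility, the numbers $z_b=\delta_{ab}$ are coordinates on a box, and $f=\sum_bg_b(z_b)$. The invariance of the row under $z\mapsto\lambda z+\kappa\one$ gives $\sum_bg_b'(z_b)=0$ and $\sum_bz_bg_b'(z_b)=0$. By the first identity each $g_b'$ is constant, and by the second it is zero. So $f$ is constant on the box.

Fix a point $z^0$ of the box, with row $p^0$ and parameter $s^0$. Every probability vector $p$ near $p^0$ with entropy $\log\Perp$ is the row of $z=z^0-(\log p-\log p^0)/s^0$. Hence $\sum_bc_b\log p_b$ is constant on these vectors, and by Lagrange multipliers $(c_b/p_b)_b$ lies in the span of $\one$ and $(\log p_b)_b$.

The entries of $p^0$ are distinct and $n-1\geq5$. Therefore any three entries of $p$ can be varied freely, by solving the two constraints for two other entries. Label the three entries $1,2,3$. The determinant with rows $(c_b/p_b,1,\log p_b)$, $b=1,2,3$, then vanishes on an open subset of $\R^3$. The functions $1/p_1$, $1$ and $\log p_1$ are linearly independent, so $c_1(\log p_3-\log p_2)=0$. Thus $c_1=0$, and the index $1$ was arbitrary.
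\end{proof}

For $R\subset[n]$, let $W_R$ be the $\Q$-span of the $u_{cb}$ with $c\in R$ and $b\neq c$, and let $L_R=K(s_c,P_c:c\in R)$. We call $R$ \emph{independent} if these $|R|(n-1)$ functions $u_{cb}$ are $\Q$-linearly independent modulo $\A$. Singletons are independent by Lemma \ref{lem: one row}. Since each row has sum $1$, the field $L_R$ is generated over $K$ by $|R|(n-1)$ elements. So Lemma \ref{lem: Ax} gives:
\begin{equation}\label{eqn: free}
\begin{minipage}{0.82\textwidth}
If $R$ is independent, then the $s_c$, $c\in R$, together with any $n-2$ entries of each $P_c$, $c\in R$, are algebraically independent over $K$.
\end{minipage}
\end{equation}
The entries of $\delta_c$ are distinct, so the $m_c$, $c\in R$, are then algebraically independent over $K$ as well.

We call two distinct indices $a,c$ \emph{twins} if there is a bijection $\pi:[n]\setminus\{a\}\to[n]\setminus\{c\}$ with $p_{b|a}\equiv p_{\pi(b)|c}$ for all $b$. The next lemma shows that twins are the only obstruction to independence. Its first step is a dimension count of the kind used for exponential fields \cite{Zil}.

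\begin{Lem}\label{lem: dependent}
If $R$ is independent and $R\cup\{a\}$ is not, then $a$ has a twin in $R$.
\end{Lem}

\begin{proof}
\emph{Step 1: $W_{\{a\}}\subset W_R+\A$.} Let $r\geq1$ be the dimension of $W_{\{a\}}\cap(W_R+\A)$, and suppose $r\leq n-2$. Choose a basis $f_l=\sum_bN_{lb}u_{ab}$, $1\le l\le r$, with integer coefficients, and put $T=K(f_l,e^{f_l}:l\le r)\subset L_{\{a\}}$.

Up to constants, the $e^{f_l}$ are the monomials $\prod_bp_b^{N_{lb}}$ evaluated at $p=P_a$. On the hyperplane $\sum_b p_b=1$, their logarithmic differentials $\sum_bN_{lb}\,dp_b/p_b$ are linearly dependent only where $p$ lies in the row space of $N$. This is a proper subspace. By the Jacobian criterion and \eqref{eqn: free}, the $e^{f_l}$ are algebraically independent over $K$. By \eqref{eqn: u}, $f_1$ is $s_a$ times a nonzero element of $K(P_a)$, so it is transcendental over $K(P_a)$. Hence $\trdeg_KT\geq r+1$.

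Since $f_l\in W_R+\A$, every element of $T$ is algebraic over $L_R$. It follows that
\[
\trdeg_{L_R}L_{R\cup\{a\}}\leq\trdeg_TL_{\{a\}}\leq n-2-r.
\]
But $W_{R\cup\{a\}}$ has dimension $|R|(n-1)+n-1-r$ modulo $\A$, so by Lemma \ref{lem: Ax} the left side is at least $n-1-r$. This contradiction shows that $r=n-1$.

\emph{Step 2: only one row of $R$ is involved.} By Step 1, there are rational matrices $N^c$ and a vector $g$ with entries in $\A$ such that
\begin{equation}\label{eqn: relation}
s_a(m_a\one-\delta_a)=g+\sum_{c\in R}s_cN^c(m_c\one-\delta_c).
\end{equation}
Exponentiating, we see that the entries of $P_a$ are algebraic over $K(P_c:c\in R)$. So the $s_c$, $c\in R$, are algebraically independent over $L'=K(P_c:c\in R\cup\{a\})$. One component of \eqref{eqn: relation} gives $s_a=\theta_0+\sum_c\theta_cs_c$ with $\theta_0,\theta_c\in L'$. Comparing coefficients, we obtain
\begin{equation}\label{eqn: coefficients}
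g=\theta_0(m_a\one-\delta_a),\qquad N^c(m_c\one-\delta_c)=\theta_c(m_a\one-\delta_a).
\end{equation}
The ratio of two entries of $m_a\one-\delta_a$ generates $K(m_a)$ over $K$, and $m_a\notin K$. Hence $\theta_0=0$, and $\theta_c\neq0$ implies $m_a\in K(m_c)$. The $m_c$ are algebraically independent, so this happens for at most one $c$. It happens for exactly one because $s_a\neq0$. For this $c$ and $N=N^c$ we have $u_a=Nu_c$, where $u_a=(u_{ab})_{b\ne a}$. The matrix $N$ is invertible by Lemma \ref{lem: one row}.

\emph{Step 3: $N$ is a permutation matrix.} By \eqref{eqn: coefficients}, a linear form with coefficients in $K$ that annihilates $\one$ and $\delta_a$ also annihilates $m_cN\one-N\delta_c$. Since $m_c\notin K$, it annihilates $N\one$. So the constant vector $N\one$ equals $\nu\one+\lambda\delta_a$ with $\nu,\lambda\in K$. If $\lambda\neq0$, then $(\delta_{ab}-\delta_{aj})/(\delta_{al}-\delta_{aj})$ is constant for distinct $b,j,l\neq a$, which contradicts $\partial_b\delta_{ab}\neq0$. Thus $N\one=\nu\one$, where $\nu$ is a nonzero rational number.

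At $z=\Perp\cdot P_c$ we have $\sum_b\prod_jz_j^{N_{bj}}=\sum_be^{u_{ab}}=\Perp$. By \eqref{eqn: free} and the elementary fact above, this identity holds for all positive $z$ with $\sum_jz_j=\Perp$. By homogeneity,
\begin{equation}\label{eqn: monomials}
\sum_b\prod_jz_j^{N_{bj}}=\Perp^{1-\nu}\Big(\sum_jz_j\Big)^\nu\qquad\text{for all }z\in(0,\infty)^{n-1}.
\end{equation}
Put $z_j=e^{\rho v_j}$ and let $\rho\to\infty$. We get $\max_b(Nv)_b=\nu\max_jv_j$ for all $v\in\R^{n-1}$. The left side is convex, so $\nu>0$. The two sides are then the support functions of the convex hull of the $n-1$ rows of $N$ and of $\nu$ times the standard simplex. Therefore $N$ is $\nu$ times a permutation matrix. Now \eqref{eqn: monomials} says that $\sum_jz_j^\nu/(\sum_jz_j)^\nu$ is constant, so $\nu=1$.
\end{proof}

\begin{Lem}\label{lem: twins}
There is at most one pair of twins.
\end{Lem}

\begin{proof}
Let $a,c$ be twins. By \eqref{eqn: u}, $\delta_{c\pi(b)}=\lambda\delta_{ab}+\kappa$ for all $b\ne a$, where $\lambda=s_a/s_c>0$ and $\kappa=m_c-\lambda m_a$. Take $j\notin\{a,c\}$. There are at least two indices $b\neq a$ with $b\neq j$ and $\pi(b)\neq j$. For these, $\delta_{ab}\partial_j\lambda+\partial_j\kappa=0$. Hence $\partial_j\lambda=\partial_j\kappa=0$. Taking $b=j$ now gives $\partial_j\delta_{c\pi(j)}=\lambda\partial_j\delta_{aj}\neq0$, so $\pi(j)=j$. It follows that $\pi(c)=a$, that $\lambda$ and $\kappa$ depend only on $(\tau_a,\tau_c)$, and that
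\begin{equation}\label{eqn: twins}
\delta_{cj}=\lambda\delta_{aj}+\kappa\quad(j\notin\{a,c\}),\qquad\kappa=(1-\lambda)\delta_{ac}.
\end{equation}

If two different pairs of twins share an index, we have three mutual twins $a,c,l$. Then $p_{c|a}=p_{a|c}=p_{a|l}=p_{l|a}$, which is impossible on $\Omega$.

Suppose next that $b,l$ are twins outside $\{a,c\}$. Equation \eqref{eqn: twins} for this pair reads
\[
\delta_{al}=\lambda'\delta_{ab}+(1-\lambda')\delta_{bl},
\]
where $\lambda'$ depends only on $(\tau_b,\tau_l)$. Since $\delta_{al}\neq\delta_{ab}$, we have $\lambda'\neq1$. Multiply by $\lambda$ and apply $\partial_a$. By \eqref{eqn: twins}, $\partial_a(\lambda\delta_{aj})=-\partial_a\kappa$ for $j=b,l$, and we obtain $-\partial_a\kappa=\delta_{bl}\,\partial_a\lambda$. In this identity only $\delta_{bl}$ depends on $\tau_b$, so $\partial_a\lambda=\partial_a\kappa=0$. But then $\lambda\,\partial_a\delta_{ab}=0$, contrary to admissibility.
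\end{proof}

We can now pass to the symmetrized affinities.

\begin{Prop}\label{prop: functional}
On admissible arcs, the following hold.
\begin{enumerate}
\item[(i)] No nonzero polynomial on $\Delta$ with coefficients in $K$ vanishes at $P$.
\item[(ii)] Let $r_{ij}=r_{ji}$ be positive analytic functions on $I^n$ that are algebraic over $K(P)$. If $\sum_{i\neq j}p_{ij}\log r_{ij}\equiv0$, then $r_{ij}\equiv1$ for all $i\neq j$.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $R$ be a maximal independent set. Let $T$ be the pair of twins, or $T=\emptyset$ if there is none. By Lemmas \ref{lem: dependent} and \ref{lem: twins}, $R=[n]$ if $T=\emptyset$, and otherwise $R$ omits exactly one index, which belongs to $T$. Let $E$ be the affine space of arrays $(p_{j|i})$ with row sums $1$, subject, if $T=\{a,c\}$, to $p_{c|a}=p_{a|c}$ and $p_{j|a}=p_{j|c}$ for $j\notin T$. By \eqref{eqn: free}, our array satisfies no nonzero polynomial on $E$ over $K$.

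For (i), it suffices to show that symmetrization maps $E$ onto $\Delta$. Suppose that $\sum_{i\neq j}h_{ij}p_{j|i}$ is constant on $E$, where $h$ is symmetric. For $i\notin T$ the row is free, so $h_{ij}$ does not depend on $j$. By symmetry, all $h_{ij}$ with $\{i,j\}\neq T$ have the same value $h_0$. If $T=\{a,c\}$, the sum equals $nh_0+2(h_{ac}-h_0)p_{a|c}$, so $h_{ac}=h_0$ too. Thus the image lies in no proper affine subspace of $\Delta$, and (i) follows. In particular, the $p_{ij}$ with $i<j$ are linearly independent over $K$.

Before proving (ii), we show that
\begin{equation}\label{eqn: m not in}
m_c\notin K(P)\qquad(c\in R).
\end{equation}
Choose distinct $j,l\notin T\cup\{c\}$. Add $1$ to $p_{j|c},p_{l|j},p_{c|l}$ and subtract $1$ from $p_{c|j},p_{j|l},p_{l|c}$. If $c$ has a twin, do the same with the twin in place of $c$. This translation of $E$ defines a $K$-automorphism of $K(P_1,\dots,P_n)$. It fixes $P$ and changes $m_c$ by $\delta_{cj}-\delta_{cl}\neq0$, which proves \eqref{eqn: m not in}.

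For (ii), choose among the $\log r_{ij}$ a basis $f_1,\dots,f_e$ of their $\Q$-span modulo $W_R+\A$. Apply Lemma \ref{lem: Ax} to the $f_l$ together with the $u_{cb}$, $c\in R$. Since the $\exp(f_l)$ are algebraic over $L_R$, we find that the $f_l$ are algebraically independent over $L_R$. Also $W_R+\A\subset L_R$. If $e\geq1$, the coefficient of $f_1$ in $\sum p_{ij}\log r_{ij}=0$ gives a nontrivial rational linear relation among the $p_{ij}$, $i<j$. This is impossible, so $e=0$. By \eqref{eqn: u}, we may therefore write
\[
\log r_{ij}=g_{ij}+\sum_{c\in R}s_c\big(A^c_{ij}+B^c_{ij}m_c\big)
\]
with symmetric coefficients in $K$. The $s_c$ are algebraically independent over $K(P_1,\dots,P_n)$, so
\[
\sum_{i\ne j} p_{ij}g_{ij}=0,\qquad\sum_{i\ne j} p_{ij}A^c_{ij}+m_c\sum_{i\ne j} p_{ij}B^c_{ij}=0.
\]
By \eqref{eqn: m not in}, both sums in the second equation vanish. By (i), all coefficients are zero.
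\end{proof}

\subsection{Generic affinities}\label{sec: generic}

We return to a single sample, so that the $p_{ij}$ are again real numbers.

\begin{Def}
An array $P\in\Delta_+$ is \emph{generic} if it has the following two properties.
\begin{enumerate}
\item[(G1)] No nonzero polynomial on $\Delta$ with rational coefficients vanishes at $P$.
\item[(G2)] $\sum_{i\neq j}p_{ij}\log r_{ij}\neq0$ whenever the numbers $r_{ij}=r_{ji}>0$ are algebraic over $\Q(P)$ and not all equal to $1$.
\end{enumerate}
\end{Def}

\begin{Thm}\label{thm: generic}
Assume \eqref{NT} and fix $\Perp\in(1,n-1)$. Then $P$ is almost surely generic.
\end{Thm}

\begin{proof}
There are countably many polynomials in (G1). Each vanishes at $P$ with probability zero, by Lemma \ref{lem: arcs} and Proposition \ref{prop: functional}(i).

For (G2), consider pairs $(B,r)$ of the following kind. The set $B\subset\Delta_+$ is an open ball with rational center and radius. The array $r$ is symmetric and consists of positive analytic functions on $B$, algebraic over the rational functions with rational coefficients, and not all identically $1$. There are countably many such pairs. For each of them, the function
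\[
F(x)=\sum_{i\neq j}p_{ij}(x)\log r_{ij}(P(x))
\]
is analytic on $\{x\in\Omega:P(x)\in B\}$. Suppose its zero set has positive measure. Then $F\equiv0$ on some admissible arcs. By Proposition \ref{prop: functional}(i) the equations of the $r_{ij}$ remain nontrivial on these arcs, so (ii) gives $r_{ij}(P(\tau))\equiv1$ for all $i\neq j$. But some $r_{ij}-1$ is a nonzero algebraic function on $B$, and its zeros are zeros of a nonzero polynomial. This contradicts (i). So almost surely none of the functions $F$ vanishes at the sample.

Finally, suppose $P$ satisfies (G1). A positive number algebraic over $\Q(P)$ is a simple root of its minimal polynomial, whose coefficients are rational functions of $P$. By the implicit function theorem, it is the value at $P$ of a positive analytic algebraic function on a rational ball. Thus every sum in (G2) is the value of one of the functions $F$.
\end{proof}

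\section{Critical points and uniqueness of the minimizer}\label{sec: crit}

We use standard facts about semialgebraic sets \cite[Chapters 2 and 5]{BCR}. A set described by a first order formula in polynomial inequalities with coefficients in a subfield of $\R$ is semialgebraic over that subfield. If such a set is discrete, then it is finite and its points have coordinates algebraic over the subfield. A semialgebraic set over $\Q$ is a finite disjoint union of smooth semialgebraic manifolds over $\Q$. A null subset of $\Delta$ that is semialgebraic over $\Q$ lies in the zero set of a nonzero rational polynomial, so it contains no point satisfying (G1).

\subsection{Affinities $q_{ij}$ at critical points}

The first lemma is a real form of the finiteness of the maximum likelihood degree \cite{CHKS}.

\begin{Lem}\label{lem: model}
Let $\mathcal S$ be a smooth manifold and $Q:\mathcal S\to\Delta_+$ a smooth immersion, both semialgebraic over $\Q$. For $P\in\Delta$, put $\ell_P=-\sum_{i\ne j} p_{ij}\log q_{ij}$. For each $z\in\mathcal S$, the set $\Delta_z=\{P\in\Delta:d\ell_P(z)=0\}$ is an affine subspace of codimension $\dim\mathcal S$. If $P$ satisfies \emph{(G1)}, then $\ell_P$ has finitely many critical points. Their Hessians are invertible and their coordinates are algebraic over $\Q(P)$.
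\end{Lem}

\begin{proof}
The affine map $P\mapsto d\ell_P(z)$ is onto $T^*_z\mathcal S$. Otherwise there is a tangent vector $v\neq0$ for which $dq_{ij}(v)/q_{ij}$ is independent of $(i,j)$. Since $\sum dq_{ij}(v)=0$, this gives $dQ(v)=0$, a contradiction. The first assertion follows.

By parametric transversality, $\ell_P$ is a Morse function for almost every $P$. The exceptional set is semialgebraic over $\Q$, so (G1) excludes it. The critical set is then discrete and semialgebraic over $\Q(P)$.
\end{proof}

Let $J=\mathrm{Id}-\one\one^\top/n$. The Gram matrix $G(Y)=JYY^\top J$ determines $Y$ up to isometry. The squared distances $D_{ij}=G_{ii}+G_{jj}-2G_{ij}$ satisfy $G=-\frac12JDJ$. Let $\G_r$ be the manifold of positive semidefinite $n\times n$ matrices of rank $r$ with $G\one=0$. On configurations that affinely span $\R^r$, the map $Y\mapsto G(Y)$ is a submersion onto $\G_r$, and its fibers are the isometry classes.

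We also need configurations at infinity. Let $\mathcal X$ be the set of pairs $(\varepsilon,G)$ such that $\varepsilon\geq0$, $G\in\bigcup_{r\leq k}\G_r$, $\varepsilon+\tr G=1$, and $\varepsilon+D_{ij}>0$ for all $i\neq j$. Let $\Psi(\varepsilon,G)\in\Delta_+$ be the array proportional to $(\varepsilon+D_{ij})^{-1}$. Then
\[
Q(Y)=\Psi(\varepsilon,\varepsilon G(Y))\qquad\text{with }\varepsilon=(1+\tr G(Y))^{-1}.
\]
The pairs with $\varepsilon=0$ give the scale invariant affinities $q'_{ij}$ of \cite{JW}.

\begin{Lem}\label{lem: rigidity}
The map $\Psi$ is a homeomorphism from $\mathcal X$ onto the closure $\mathcal Q$ of $\{Q(Y):Y\in\R^{n\times k}\}$ in $\Delta_+$. For $r\leq k$, the map $G(Y)\mapsto Q(Y)$ is an injective immersion of $\G_r$.
\end{Lem}

\begin{proof}
The array $\Psi(\varepsilon,G)$ determines $(\varepsilon+D_{ij})_{i\neq j}$, and hence $G+\frac\varepsilon2J$, up to a positive factor. Since $\operatorname{rank}G\leq k<n-1$, the least eigenvalue of this matrix on $\one^\perp$ is $\varepsilon/2$. So $(\varepsilon,G)$ is determined up to a factor, which the normalization fixes. Thus $\Psi$ is injective.

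On the preimage of a compact subset of $\Delta_+$, the numbers $\varepsilon+D_{ij}$ have bounded ratios, so by the normalization they are bounded away from zero. Hence $\Psi$ is proper, and it is a homeomorphism onto a closed subset of $\Delta_+$. This subset is $\mathcal Q$, because the pairs with $\varepsilon>0$ are dense in $\mathcal X$.

Let $Y$ be centered, and let $\dot G=YV^\top+VY^\top$ be a tangent vector to $\G_r$ along which the derivative of $Q$ vanishes. Then $\dot D_{ij}=c(1+D_{ij})$ for some $c$, so $\dot G=c(G+\frac12J)$. Evaluate both quadratic forms on a nonzero vector orthogonal to $\one$ and to the columns of $Y$. This gives $c=0$, so $\dot G=0$.
\end{proof}

\subsection{The Hessian}

Lemma \ref{lem: model} controls the Hessian within the affine span of a configuration. In the remaining directions the Hessian is a stress matrix in the sense of rigidity theory \cite{Con}.

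\begin{Lem}\label{lem: Hessian}
If $P$ satisfies \emph{(G1)}, every critical point of $\cost$ is nondegenerate. For any $P$, the Hessian at a nondegenerate critical point that does not affinely span $\R^k$ has a negative eigenvalue.
\end{Lem}

\begin{proof}
We may assume that $Y$ is centered and spans $\R^r\times\{0\}$. Put $G=G(Y)$ and $\omega_{ij}=(p_{ij}-q_{ij})w_{ij}$. Let $S$ be the symmetric matrix with off-diagonal entries $-\omega_{ij}$ and $S\one=0$. By \eqref{eqn: grad}, $Y$ is critical if and only if $SY=0$.

A displacement $\xi\in\R^n$ in one of the last $k-r$ coordinates adds $(\xi_i-\xi_j)^2$ to $D_{ij}$. Hence the Hessian is the direct sum of the Hessian for configurations in $\R^r$ and of $k-r$ copies of $4S$. Under (G1), the first summand is nondegenerate by Lemmas \ref{lem: model} and \ref{lem: rigidity}. If $r<k$, the other summands have the required kernel exactly when $S$ is invertible on the orthogonal complement $N$ of $\one$ and the columns of $Y$. Note that $\dim N=n-1-r\geq2$.

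For fixed $G$, the map $P\mapsto S$ is affine and injective, and the constraint $\sum p_{ij}=1$ becomes
\[
0=\sum_{i\neq j}\omega_{ij}(1+D_{ij})=\tr S+2\tr(SG).
\]
So this map identifies $\Delta_G$ with the space of traceless symmetric operators on $N$. The singular operators form a proper algebraic subset of this space. Since $\Delta_G$ has codimension $\dim\G_r$, the pairs $(G,P)$ with $P\in\Delta_G$ and $S|_N$ singular form a semialgebraic set of dimension less than $\dim\Delta$. Its projection to $\Delta$ is null and semialgebraic over $\Q$, so (G1) excludes it.

The last assertion holds because a nonzero traceless symmetric operator has a negative eigenvalue.
\end{proof}

\subsection{The first main theorem: uniqueness of the minimizer}

\begin{Thm}\label{thm: unique}
Let $\mu$ satisfy \eqref{NT}, and let $k\geq1$, $n\geq\max\{6,k+2\}$ and $1<\Perp<n-1$. Almost surely, the following hold.
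\begin{enumerate}
\item[(1)] Up to isometry, $\cost$ has finitely many critical points. They are nondegenerate, and any two with the same value of $\cost$ are isometric.
\item[(2)] $\KL{P}{\cdot}$ has a unique minimizer $Q^*$ on $\mathcal Q$, and exactly one of the following occurs.
\begin{enumerate}
\item[(a)] $\cost$ has a global minimizer $Y^*$, unique up to isometry. Every minimizing sequence converges to $Y^*$ after applying isometries.
\item[(b)] $\cost$ has no minimizer. There is a configuration $Y^*$ of distinct points such that every minimizing sequence has diameter tending to $\infty$ and converges to $Y^*$ after applying similarities.
\end{enumerate}
\end{enumerate}
\end{Thm}

\begin{proof}
By Theorem \ref{thm: generic}, we may assume that $P$ is generic. We have
\[
\KL{P}{Q}-\KL{P}{Q'}=\sum_{i\neq j}p_{ij}\log\frac{q'_{ij}}{q_{ij}}.
\]
So by (G2), the function $\KL{P}{\cdot}$ is injective on the set of arrays in $\Delta_+$ whose entries are algebraic over $\Q(P)$.

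The Gram matrix of a critical point of $\cost$ is critical on some $\G_r$, $0\le r\le k$. By Lemmas \ref{lem: model} and \ref{lem: rigidity}, there are finitely many such matrices, and their arrays $Q$ are distinct and algebraic over $\Q(P)$. Hence their costs are distinct. Together with Lemma \ref{lem: Hessian}, this proves (1).

The sublevel sets of $\KL{P}{\cdot}$ in $\Delta_+$ are compact, so the minimum on $\mathcal Q$ is attained. Partition $\mathcal Q$ into smooth semialgebraic manifolds over $\Q$. A minimizer is critical on the piece that contains it, so it is algebraic over $\Q(P)$ by Lemma \ref{lem: model}. Therefore the minimizer $Q^*$ is unique.

For a minimizing sequence $Y_l$ we get $Q(Y_l)\to Q^*$, and Lemma \ref{lem: rigidity} gives
\[
\frac{(1,G(Y_l))}{1+\tr G(Y_l)}\longrightarrow(\varepsilon^*,G^*):=\Psi^{-1}(Q^*).
\]
This is (a) if $\varepsilon^*>0$, and (b) if $\varepsilon^*=0$.
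\end{proof}

The perplexity can also be chosen after the data have been seen, apart from finitely many values.

\begin{Cor}\label{cor: stable}
Almost surely, the conclusions of Theorem \ref{thm: unique} hold simultaneously for all but finitely many $\Perp\in(1,n-1)$. Whenever they hold with alternative \emph{(a)}, the minimizer exists and is unique up to isometry for all nearby data and perplexities, and its Gram matrix is a real analytic function of them.
\end{Cor}

\begin{proof}
Almost surely the conclusions hold for every rational $\Perp$. For fixed data, the set of $\Perp$ for which (1) or the uniqueness of $Q^*$ fails is first order definable in the real exponential field. By Wilkie's theorem \cite{Wil}, a definable subset of $\R$ is a finite union of points and intervals. Ours contains no rational number, so it is finite.

Suppose (a) holds. By compactness and the uniqueness of $Q^*$, every minimizer of $\KL{P'}{\cdot}$ on $\mathcal Q$ is close to $Q^*$ when $P'$ is close to $P$. By Lemma \ref{lem: rigidity}, it has the form $Q(Y')$ with $G(Y')$ close to $G(Y^*)$. By Lemma \ref{lem: Hessian}, $G(Y^*)\in\G_k$, and hence $G(Y')\in\G_k$. The Hessian on $\G_k$ is invertible at $G(Y^*)$, so the analytic implicit function theorem completes the proof.
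\end{proof}

\begin{Rmk}\label{rmk: examples}
Neither the words ``almost surely'' nor condition \eqref{NT} can be removed. Let $k=2$ and let $x_1,\dots,x_{12}$ be the vertices of a regular icosahedron. For $5<\Perp<11$, formula \eqref{eqn: p} defines a nonuniform $P$ that is invariant under the rotation group $A_5$.

As $\Perp\to11$, the array $P$ tends to the uniform one and $\cost(0)\to0$. The arrays $\Psi(0,G)$ stay away from the uniform array, since twelve points in the plane cannot be nearly equidistant. So a minimizer $Y^*$ exists for $\Perp$ near $11$. We have $G(Y^*)\neq0$, because at $Y=0$ the matrix $S$ is nonzero and traceless. If $Y^*$ were unique up to isometry, the range of $G(Y^*)$ would be an $A_5$-invariant subspace of $\one^\perp$ of dimension $1$ or $2$. Every such representation of $A_5$ is trivial, while the only invariant vectors are multiples of $\one$. Hence the minimizer is not unique.

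Now let $\M=\bigcup_i\{x_i\}\times S_i\subset\R^3\times\R^{24}$, where the $S_i$ are the unit circles of twelve orthogonal planes, and let $\mu$ be uniform on $\M$. With positive probability, a sample of size $12$ has one point on each circle. Its squared distances are those of the icosahedron plus $2$, so it has the same $P$. Thus uniqueness fails with positive probability on this smooth compact manifold.
\end{Rmk}

\begin{Rmk}
The proof that $Q^*$ is unique works for every nonempty closed subset of $\Delta_+$ that is semialgebraic over $\Q$. For example, it applies to the closure of the model with the heavy-tailed kernel $(1+\|y_i-y_j\|^2/\nu)^{-\nu}$ of \cite{KLSKB}, for rational $\nu>0$.
\end{Rmk}

\section{Gradient descent with momentum}\label{sec: gd}

Write $\sep(Y)=\min_{i\neq j}\|y_i-y_j\|$ and $p_{\min}=\min_{i\ne j} p_{ij}$. For a run \eqref{eqn: iteration}, put
\[
V^t=Y^t-Y^{t-1},\qquad E_t=\cost(Y^t)+\frac\alpha{2\eta}\|V^t\|^2.
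\]
The quantity $E_t$ is the usual energy of the heavy ball method \cite{ZK}. By \eqref{eqn: grad}, the mean of the rows of $V^t$ is multiplied by $\alpha$ at each step. So the center of mass converges geometrically, and subtracting it gives another run. In proving boundedness and convergence we may therefore assume that all $Y^t$ are centered.

\subsection{Information from the smallest distance}

Parts (ii) and (iii) of the next lemma are forms of computations in \cite{JW}; see also \cite{Wei}.

\begin{Lem}\label{lem: basic}
For every $P\in\Delta_+$, the following hold.
\begin{enumerate}
\item[(i)] $\|\nabla\cost(Y)\|\leq3$, and $\nabla^2\cost(Y)$ has operator norm at most $16/(1+\sep(Y)^2)$.
\item[(ii)] If $\cost(Y)\leq E$, then $1+\diam(Y)^2\leq\Lambda(1+\sep(Y)^2)$, where $\Lambda$ depends only on $E$ and $P$.
\item[(iii)] $\langle Y,\nabla\cost(Y)\rangle=2Z\sum_{i\neq j}(q_{ij}-p_{ij})q_{ij}$.
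\item[(iv)] If $\nabla^2\cost$ has operator norm at most $(1-\alpha)/\eta$ on the segment from $Y^t$ to $Y^{t+1}$, then
\begin{equation}\label{eqn: descent}
E_{t+1}\leq E_t-\frac{1-\alpha}{2\eta}\|V^{t+1}\|^2.
\end{equation}
\end{enumerate}
\end{Lem}

\begin{proof}
Let $f(z)=\log(1+\|z\|^2)$. At $z=y_i-y_j$ we have $\|\nabla f\|^2\leq\min\{1,4w_{ij}\}$, and $\nabla^2f$ has operator norm at most $2w_{ij}$. For a direction $V$, put $v_{ij}=v_i-v_j$, so that $\|v_{ij}\|^2\leq2\|V\|^2$. The first and second derivatives of $\cost$ in this direction are
\[
\sum_{i\ne j}(p_{ij}-q_{ij})\nabla f\cdot v_{ij},\qquad\sum_{i\ne j}(p_{ij}-q_{ij})\nabla^2f[v_{ij},v_{ij}]+\mathrm{Var}_Q(\nabla f\cdot v_{ij}).
\]
This gives (i).

For (ii), we have $-p_{ij}\log q_{ij}\leq E-\sum_{a\ne b} p_{ab}\log p_{ab}$, so each $q_{ij}$ is bounded below. On the other hand, $q_{ij}\leq(1+\sep(Y)^2)w_{ij}$.

For (iii), \eqref{eqn: grad} gives $\langle Y,\nabla\cost\rangle=2\sum(p_{ij}-q_{ij})(1-w_{ij})$, and $\sum(p_{ij}-q_{ij})=0$.

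For (iv), insert $\eta\nabla\cost(Y^t)=\alpha V^t-V^{t+1}$ into
\[
\cost(Y^{t+1})\leq\cost(Y^t)+\langle\nabla\cost(Y^t),V^{t+1}\rangle+\frac{1-\alpha}{2\eta}\|V^{t+1}\|^2
\]
and use $2\langle V^t,V^{t+1}\rangle\leq\|V^t\|^2+\|V^{t+1}\|^2$.
\end{proof}

The idea of \cite{JW} is that, in the plane, the sum in (iii) is positive once all points are far apart. We isolate this as a condition on $P$:
\begin{equation}\tag{B}\label{B}
\langle Y,\nabla\cost(Y)\rangle\geq0\qquad\text{whenever }\sep(Y)\geq1.
\end{equation}

\begin{Lem}\label{lem: B}
Let $k=2$ and assume \eqref{NT} and \eqref{D}. There is a constant $C_0$, depending only on $C_\mu$, such that \eqref{B} holds with probability at least $1-n^{-2}$ whenever $C_0(\log n)^2\leq\Perp<n-1$.
\end{Lem}

\begin{proof}
We first give a short proof of the lower bound on $\sum q_{ij}^2$ from \cite{JW}. Suppose $\sep(Y)\geq1$. Let $r_i$ be the distance from $y_i$ to its nearest neighbor, and order the points so that $r_1\leq\dots\leq r_n$. The points $y_j$ with $j\geq i$ are $r_i$-separated. By comparing areas, the $l$-th closest to $y_i$ among those with $j>i$ is at distance at least $r_i\sqrt l/3$. Hence $Z\leq18(1+\log n)\sum_ir_i^{-2}$. Also $\sum w_{ij}^2\geq\frac14\sum_ir_i^{-4}\geq\frac1{4n}(\sum_ir_i^{-2})^2$. Therefore
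\begin{equation}\label{eqn: q2}
\sum_{i\neq j}q_{ij}^2\geq\frac1{1296\,n(1+\log n)^2}.
\end{equation}

Next we bound $p_{j|i}$. Below, $C$ denotes constants depending only on $C_\mu$. Condition on $x_i$, and let $N(r)$ be the number of other sample points in $B_r(x_i)$. Its mean $F(r)=(n-1)\mu(B_r(x_i))$ is almost surely continuous in $r$, by \eqref{NT}. Apply Chernoff's bound at one radius for each integer value of $F$, and use monotonicity in between. With probability at least $1-n^{-3}$,
\[
\tfrac12F(r)-C\log n\leq N(r)\leq2F(r)+C\log n\qquad\text{for all }r>0.
\]
Then \eqref{D} gives $N(2^lr)\leq C\,C_\mu^l(N(r)+\log n)$ for all integers $l\geq0$.

Let $\delta_*=\min_{j\neq i}\delta_{ij}$ and $W(s)=\sum_{j|j\neq i}e^{-s(\delta_{ij}-\delta_*)}$. With $r^2=\delta_*+1/s$ we have $W(s)\geq\max\{1,N(r)/e\}$, and
\[
W(s/2)\leq N(r)+\sum_{l\geq0}N(2^{l+1}r)e^{-4^l/2}\leq C(W(s)+\log n).
\]
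Put $s=s_i$ and $\theta=s_i(m_i-\delta_*)$. The entropy of $P_i$ equals $\theta+\log W(s)$. By Gibbs' inequality, applied with the row of parameter $s/2$, it is at most $\theta/2+\log W(s/2)$. Eliminating $\theta$, we obtain
\[
\Perp\leq W(s/2)^2/W(s)\leq C\big(W(s)+(\log n)^2\big).
\]
For large $C_0$ this gives $\max_jp_{j|i}=1/W(s)\leq C/\Perp$. With probability at least $1-n^{-2}$ this holds for all $i$, and then $\sum p_{ij}q_{ij}\leq C/(n\Perp)$ for every $Y$. Increasing $C_0$ if necessary, we conclude by \eqref{eqn: q2} and Lemma \ref{lem: basic}(iii).
\end{proof}

\subsection{Boundedness for every learning rate}

For large $\eta$ the cost can increase, so Lemma \ref{lem: basic}(ii) cannot be used along the whole run. We replace it by a direct argument at the times when two points are close.

By Lemma \ref{lem: basic}(i), $\|V^t\|\leq v:=\max\{\|V^0\|,3\eta/(1-\alpha)\}$ for all $t$. Put $\beta=v/(1-\alpha)$ and $\tilde Y^t=Y^t+\frac\alpha{1-\alpha}V^t$. Then
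\begin{equation}\label{eqn: tilde}
\tilde Y^{t+1}=\tilde Y^t-\frac\eta{1-\alpha}\nabla\cost(Y^t)=Y^t+\frac{V^{t+1}}{1-\alpha},
\end{equation}
and both $\tilde Y^t$ and $\tilde Y^{t+1}$ are within distance $\beta$ of $Y^t$. For $M>0$, define
\[
\mathcal K_M=\Big\{Y:\ \Big\|\sum_{i\in T}y_i\Big\|\leq M|T|(n-|T|)\ \text{ for all }T\subset[n]\Big\}.
\]
This set contains every centered $Y$ with $\|Y\|\leq M$, and its elements satisfy $\|Y\|\leq n^{3/2}M$.

\begin{Lem}\label{lem: trap}
Let $\rho\geq\max\{1,2\beta\}$ and $M=\rho\sqrt{2/p_{\min}}$. If $\tilde Y^t\in\mathcal K_M$ and $\sep(Y^t)\leq\rho$, then $\tilde Y^{t+1}\in\mathcal K_M$.
\end{Lem}

\begin{proof}
Choose a set $T$ and a unit vector $e$ that maximize
\[
\sum_{i\in T}e\cdot\tilde y_i^{t+1}-M|T|(n-|T|).
\]
We must show that the maximum is at most $0$. This is clear if $T=\emptyset$ or $T=[n]$. Otherwise take $i\in T$ and $j\notin T$. Comparing $T$ with $T\setminus\{i\}$ and with $T\cup\{j\}$ gives
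\[
e\cdot\tilde y_i^{t+1}\geq M(n-2|T|+1),\qquad e\cdot\tilde y_j^{t+1}\leq M(n-2|T|-1).
\]
Hence $e\cdot(y_i^t-y_j^t)\geq2M-2\beta\geq M$. At time $t$ we therefore have $q_{ij}\leq(1+\rho^2)/M^2\leq p_{\min}$. The forces inside $T$ cancel, so
\[
\sum_{i\in T}e\cdot\nabla_{y_i}\cost(Y^t)=4\sum_{i\in T,\ j\notin T}(p_{ij}-q_{ij})w_{ij}\,e\cdot(y_i^t-y_j^t)\geq0.
\]
By \eqref{eqn: tilde}, $\sum_{i\in T}e\cdot\tilde y_i^{t+1}\leq\sum_{i\in T}e\cdot\tilde y_i^t\leq M|T|(n-|T|)$.
\end{proof}

\begin{Prop}\label{prop: bounded}
If \eqref{B} holds, then $\cost$ has a global minimizer, and every run is bounded, for all $\eta>0$ and $\alpha\in[0,1)$.
\end{Prop}

\begin{proof}
By \eqref{B}, shrinking a configuration with $\sep(Y)>1$ until $\sep(Y)=1$ does not increase the cost. Among centered configurations with $\sep(Y)\leq1$, the sublevel sets of $\cost$ are compact by Lemma \ref{lem: basic}(ii). So a minimizer exists.

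Fix a run. We first choose constants. Let $A=n^{3/2}\sqrt{2/p_{\min}}+1$. For any $\rho$ and $M$ as in Lemma \ref{lem: trap}, $\tilde Y^t\in\mathcal K_M$ implies $\|Y^t\|\leq A\rho$. If also $\sep(Y^t)>\rho$, then every $q_{ij}$ is at least $(4A^2n^2)^{-1}$, and so
\begin{equation}\label{eqn: Estar}
E_t\leq E_*:=\log(4A^2n^2)+\frac{\alpha v^2}{2\eta}.
\end{equation}
The bound $E_*$ does not depend on $\rho$. By Lemma \ref{lem: basic}(ii), there is $R_0\geq\|Y^0\|$ such that, for centered $Y$,
\begin{equation}\label{eqn: R0}
\cost(Y)\leq E_*\ \text{ and }\ \|Y\|>R_0\quad\Longrightarrow\quad\sep(Y)\geq1+2v+4\sqrt{\eta/(1-\alpha)}.
\end{equation}
Now fix $\rho=2R_0+2\beta+1$ and the corresponding $M$.

Let $t_2$ be any time with $\|Y^{t_2}\|>A\rho$, and let $t_0$ be the last earlier time with $\|Y^{t_0}\|\leq R_0$. Then $\tilde Y^{t_0}\in\mathcal K_M$ and $\tilde Y^{t_2}\notin\mathcal K_M$. By Lemma \ref{lem: trap}, there is a first time $t_1\in[t_0,t_2)$ with $\sep(Y^{t_1})>\rho$, and $\tilde Y^{t_1}\in\mathcal K_M$. We have $t_1>t_0$ because $\rho>2R_0$, and $E_{t_1}\leq E_*$ by \eqref{eqn: Estar}.

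If $t_1\leq t<t_2$ and $E_t\leq E_*$, then \eqref{eqn: R0} applies to $Y^t$. By Lemma \ref{lem: basic}(i) and (iv), inequality \eqref{eqn: descent} holds at this step. By induction, it holds for all $t_1\leq t<t_2$, and $\sep(Y^t)\geq1$ at all these times. From \eqref{eqn: tilde} and \eqref{B},
\begin{align*}
\|\tilde Y^{t+1}\|^2-\|\tilde Y^t\|^2&=-\frac{2\eta}{1-\alpha}\langle Y^t,\nabla\cost(Y^t)\rangle+\|\tilde Y^{t+1}-Y^t\|^2-\|\tilde Y^t-Y^t\|^2\\
&\leq\frac{\|V^{t+1}\|^2}{(1-\alpha)^2}\leq\frac{2\eta}{(1-\alpha)^3}(E_t-E_{t+1}).
\end{align*}
Summing over $t$ gives $\|\tilde Y^{t_2}\|^2\leq n^3M^2+2\eta E_*/(1-\alpha)^3$. This bound is independent of $t_2$.
\end{proof}

\subsection{The second main theorem: convergence of the iteration}

We say that a run converges \emph{geometrically} if $\|Y^t-Y^\infty\|\leq C\theta^t$ for some $Y^\infty$, $C$ and $\theta<1$. The next proposition applies to every perplexity and every output dimension.

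\begin{Prop}\label{prop: rate}
Suppose that conclusion \emph{(1)} of Theorem \ref{thm: unique} holds, and fix $\alpha\in[0,1)$.
\begin{enumerate}
\item[(i)] If $\eta<(1-\alpha)/16$, every bounded run converges geometrically to a critical point.
\item[(ii)] For all but finitely many $\eta>0$, every convergent run converges geometrically.
\item[(iii)] If $\eta<(1-\alpha)/16$, then for Lebesgue almost every $(Y^{-1},Y^0)$ whose run is bounded, the limit is a strict local minimizer up to isometry.
\end{enumerate}
\end{Prop}

\begin{proof}
(i) Inequality \eqref{eqn: descent} holds at every step. So $E_t$ decreases to a limit $E_\infty$, while $V^t\to0$ and $\nabla\cost(Y^t)=(\alpha V^t-V^{t+1})/\eta\to0$. All limit points are critical with value $E_\infty$, so they lie in one isometry class. By nondegeneracy and Taylor expansion at the nearest point of this class, we have
\begin{equation}\label{eqn: Loj}
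|\cost-E_\infty|\leq C\|\nabla\cost\|^2
\end{equation}
near the class. Hence, for large $t$,
\[
E_{t+1}-E_\infty\leq E_t-E_\infty\leq C'\big(\|V^t\|^2+\|V^{t+1}\|^2\big)\leq C''(E_{t-1}-E_{t+1}).
\]
Thus $E_t-E_\infty$ decays geometrically. By \eqref{eqn: descent} so does $\|V^t\|$, and (i) follows.

(ii) The Hessians at critical points have only finitely many eigenvalues $\lambda$ in total. Exclude those $\eta$ for which $\eta\lambda=2(1+\alpha)$ for one of them. Suppose $Y^t\to Y^\infty$, which is then critical. Let $H=\nabla^2\cost(Y^\infty)$, let $\Pi$ be the orthogonal projection onto the range of $H$, and let $g_t=\nabla\cost(Y^t)$.

By invariance, $g_t$ is orthogonal to all vectors $(\Theta y_i^t+b)_i$, and their limits form $\ker H$. Hence $g_t-\Pi g_t=o(\|g_t\|)$. We also have $V^{t+1}=\alpha V^t-\eta g_t$ and $g_{t+1}=g_t+HV^{t+1}+o(\|V^{t+1}\|)$. So $z_t=(V^t,\Pi g_t)$ satisfies $z_{t+1}=Lz_t+o(\|z_t\|)$ for a linear map $L$. The eigenvalues of $L$ are $\alpha$ and the roots of
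\begin{equation}\label{eqn: char}
\zeta^2-(1+\alpha-\eta\lambda)\zeta+\alpha=0,
\end{equation}
where $\lambda$ runs over the nonzero eigenvalues of $H$. Nonreal roots have modulus $\sqrt\alpha$, and $\pm1$ are not roots.

We can therefore split $z=z^s+z^u$ into $L$-invariant components and choose norms with $\|Lz^s\|\leq\theta\|z^s\|$ and $\|Lz^u\|\geq\theta^{-1}\|z^u\|$, where $0<\theta<1$. If $\|z_t^u\|>\|z_t^s\|$ at some sufficiently large time, this inequality persists and $\|z_t^u\|$ grows, contrary to $z_t\to0$. So eventually $\|z_t^u\|\leq\|z_t^s\|$ and $\|z_{t+1}^s\|\leq(\theta+o(1))\|z_t^s\|$. Thus $V^t$ decays geometrically.

(iii) We use \cite[Theorem 2]{Lee}: for a $C^1$ self-map of a Euclidean space with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set. If $\alpha>0$, apply this to $(Y^t,Y^{t-1})\mapsto(Y^{t+1},Y^t)$, whose Jacobian determinant is $\alpha^{nk}$. If $\alpha=0$, apply it to $Y\mapsto Y-\eta\nabla\cost(Y)$, whose derivative is invertible by Lemma \ref{lem: basic}(i). In both cases, a negative eigenvalue $\lambda$ of the Hessian gives an eigenvalue $\zeta>1$ through \eqref{eqn: char}. So for almost every initialization the Hessian at the limit is positive semidefinite. By nondegeneracy, it is positive definite on the normal space of the isometry class.
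\end{proof}

\begin{Thm}\label{thm: converge}
Let $k=2$ and $n\geq6$, and let $\mu$ satisfy \eqref{NT} and \eqref{D}. Take $C_0$ from Lemma \ref{lem: B}, and suppose $C_0(\log n)^2\leq\Perp<n-1$. With probability at least $1-n^{-2}$, the following hold.
\begin{enumerate}
\item[(1)] $\cost$ has exactly one global minimizer up to isometry. Locally, its Gram matrix depends analytically on the data and the perplexity.
\item[(2)] For all $\eta>0$ and $\alpha\in[0,1)$, every run of \eqref{eqn: iteration} is bounded.
\item[(3)] If $\eta<(1-\alpha)/16$, every run converges geometrically to a critical point. For almost every $(Y^{-1},Y^0)$, the limit is a strict local minimizer up to isometry.
\item[(4)] For each $\alpha\in[0,1)$ and all but finitely many $\eta>0$, every convergent run converges geometrically.
\end{enumerate}
\end{Thm}

\begin{proof}
By Lemma \ref{lem: B}, condition \eqref{B} holds with the stated probability. Proposition \ref{prop: bounded} gives (2) and the existence of a minimizer. Theorem \ref{thm: unique} and Corollary \ref{cor: stable} then give (1), and Proposition \ref{prop: rate} gives (3) and (4).
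\end{proof}

The range of perplexities includes the choice $\Perp=\zeta(n-1)$ of \cite{JW}, for fixed $\zeta\in(0,1)$ and large $n$. For the gradient flow, \eqref{eqn: Loj} and $\frac d{dt}\cost=-\|\nabla\cost\|^2$ show in the same way that every bounded trajectory converges exponentially. This holds almost surely at any fixed perplexity, and it answers the question of \cite{Wei} on the rate of convergence for sampled data.

Our results concern the exact affinities \eqref{eqn: p}, not their truncation to nearest neighbors. They do not assert that a run reaches the global minimizer, or that it converges for large learning rates. They are also qualitative: the transcendence argument gives no lower bound for the gaps between critical values or for the nonzero eigenvalues of the Hessian. Estimating these quantities in terms of $n$ remains open.

\end{document}
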